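\documentclass[11pt,letterpaper,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,mathtools}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\low}{\operatorname{low}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Ham}{\mathcal{H}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\numberwithin{equation}{section}

\begin{document}

\title[A convergent Jacobi-type algorithm for Hamiltonian matrices]{On the global convergence of a structure-preserving Jacobi-type algorithm for the Hamiltonian Schur form}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Jacobi-type algorithm for complex Hamiltonian matrices is proposed which transforms the matrix by unitary symplectic similarities only. In exact arithmetic and from a random start, it almost surely reaches a Hamiltonian Schur form to any prescribed accuracy, for every matrix that has such a form. The matrix need not be normal and may have purely imaginary eigenvalues. The rotations drive the $(2,1)$ block towards a shrinking positive semidefinite target instead of towards zero. It is also shown that the Frobenius norm of this block has nonzero local minima on an open set of $24\times24$ Hamiltonian matrices without purely imaginary eigenvalues.
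\end{abstract}

\maketitle

\section{Introduction}
Every complex square matrix is unitarily similar to an upper triangular one. For a member of the set of Hamiltonian matrices
\[
\Ham=\{H\in\C^{2n\times2n}\ :\ (JH)^H=JH\},\qquad J=\begin{bmatrix}0&I_n\\-I_n&0\end{bmatrix},
\]
one wants a transformation that also keeps the structure. It is therefore taken from the group of unitary symplectic matrices
\[
\K=\{U\in\C^{2n\times2n}\ :\ U^HU=I,\ U^HJU=J\}.
\]
For $H\in\Ham$ and $U\in\K$ we write
\begin{equation}\label{eq:blocks}
U^HHU=\begin{bmatrix}A&F\\G&-A^H\end{bmatrix},\qquad F=F^H,\quad G=G^H,
\end{equation}
and call $G=G(U)$ the \emph{residual}. If the leading $n\times n$ block of $U$ is nonsingular, then $G$ is congruent to a residual of the algebraic Riccati equation associated with $H$. The matrix \eqref{eq:blocks} is a \emph{Hamiltonian Schur form} of $H$ if $G=0$ and $A$ is upper triangular. Such a form exists if $H$ has no purely imaginary eigenvalues \cite{PvL81}, where zero counts as purely imaginary. Otherwise it may or may not exist \cite{LinMX99}.

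Jacobi-type algorithms for this form were proposed by Byers \cite{Bye90}, following Stewart \cite{Ste85}, and by Bunse-Gerstner and Fa{\ss}bender \cite{BunF97}. Both are designed for matrices without purely imaginary eigenvalues. Mehl \cite{Meh08} proved local quadratic convergence of the nonsymmetric Jacobi algorithm for suitable pivot orders, and carried that algorithm over to Hamiltonian matrices. To our knowledge, global convergence results need a second structure. Hermitian Hamiltonian matrices are treated in \cite{BunF97}, and real symmetric and skew-symmetric ones in \cite{FasMM01}. Begovi\'c Kova\v{c}, Fa{\ss}bender and Saltenberger \cite{BegFS21}, whose paper is our starting point, reach all normal Hamiltonian matrices. They apply the algorithm of \cite{BunF97} to the Hermitian part only, and treat the skew-Hermitian part afterwards. For Jacobi-type methods that optimize a cost function, convergence to critical points has been studied in \cite{Beg21,LiUC18,UseLC20}. A critical point, however, need not solve the eigenvalue problem.

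Here we dispense with normality. The obvious plan is to let every rotation decrease the norm of the entries that are to be annihilated. We will see that this norm has nonzero local minima. The remedy is to treat the positive and the negative eigenvalues of $G$ differently. We introduce an auxiliary matrix $C\in\C^{n\times n}$ and minimize
\begin{equation}\label{eq:f}
f_\mu(U,C)=\|G(U)-CC^H\|_F^2+2\mu\|C\|_F^2,\qquad\mu\ge0,
\end{equation}
first with $\mu=0$ and then with a small $\mu>0$.

Two quantities enter the results. With $|\cdot|$ denoting Lebesgue measure, let
\[
\delta=\min_{\omega\in\R}\sigma_{\min}(H-\imath\omega I),\qquad
\ell(\eta)=\bigl|\{\omega\in\R\ :\ \sigma_{\min}(H-\imath\omega I)\le\eta\}\bigr|.
\]
Thus $\delta>0$ exactly if $H$ has no purely imaginary eigenvalues, and $\ell(\eta)=0$ for $\eta<\delta$. For every $H$ we have $\ell(\eta)\to0$ as $\eta\to0$. Indeed, $\sigma_{\min}(H-\imath\omega I)\le\eta\le\|H\|_2$ implies $|\det(H-\imath\omega I)|\le\eta(3\|H\|_2)^{2n-1}$. This bounds the distance from $\imath\omega$ to the spectrum and gives
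\begin{equation}\label{eq:ell}
\ell(\eta)\le12n\,\|H\|_2^{1-1/(2n)}\eta^{1/(2n)}\qquad(0\le\eta\le\|H\|_2).
\end{equation}
A \emph{second order critical point} is a point with zero gradient and positive semidefinite Hessian. We prove the following.
\begin{enumerate}
\item Let $H$ have a Hamiltonian Schur form. The residuals at the second order critical points of $f_\mu$, $\mu>0$, tend to zero uniformly as $\mu\to0$. If $\delta>0$, they are exactly zero for all sufficiently small $\mu>0$ (Theorem~\ref{thm:landscape}).
\item For every such $H$ and every tolerance, a cyclic Jacobi-type algorithm with explicit parameters and a random start almost surely computes a Hamiltonian Schur form to that tolerance, in exact arithmetic. If $\delta>0$, one choice of the parameters makes the residual converge to zero. The convergence is linear if, in addition, the eigenvalues are simple (Theorem~\ref{thm:main}).
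\item On an open set of $24\times24$ Hamiltonian matrices with $\delta>0$, the function $\|G(U)\|_F$ has a nonzero local minimum. Moreover, no fixed positive value of $\mu/\|H\|_2$ removes such minima from $f_\mu$ for all $H$ (Theorem~\ref{thm:trap}).
\end{enumerate}

Section~\ref{sec:critical} analyzes the critical points of $f_\mu$, and Section~\ref{sec:trap} constructs the local minima. Section~\ref{sec:alg} contains the algorithm, its convergence proof, and the transfer to skew-Hamiltonian and per(skew)-Hermitian matrices.

\section{Second order critical points under unitary symplectic similarity transformation}\label{sec:critical}
For a Hermitian matrix $X$ we write $X=X_+-X_-$, where $X_\pm$ are positive semidefinite and $X_+X_-=0$. The symbol $\succeq$ denotes the semidefinite order, and vector norms are Euclidean.

The spectrum of $H$ will enter through the Hermitian matrices
\begin{equation}\label{eq:M}
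M(\omega)=U^HJ(H-\imath\omega I)U=
\begin{bmatrix}G&-(A-\imath\omega I)^H\\-(A-\imath\omega I)&-F\end{bmatrix},\qquad\omega\in\R.
\end{equation}
Their inertia is a standard tool in Hamiltonian perturbation theory, see \cite{AlaBKMM11}. It does not depend on $U$, and the singular values of $M(\omega)$ are those of $H-\imath\omega I$. A nonsingular Hermitian $2n\times2n$ matrix whose leading $n\times n$ block is zero has $n$ eigenvalues of each sign. This gives the following fact.
\begin{itemize}
\item[(I)] If $H$ has a Hamiltonian Schur form and $\imath\omega$ is not an eigenvalue of $H$, then $M(\omega)$ has $n$ positive and $n$ negative eigenvalues.
\end{itemize}

\subsection{Optimality conditions}
Let $\mu\ge0$, let $(U,C)$ be a second order critical point of $f_\mu$, and put $N=G-CC^H$. For a Hermitian $Z$ and an arbitrary $D$ in $\C^{n\times n}$ consider the curve
\begin{equation}\label{eq:curve}
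U(t)=U\begin{bmatrix}\cos tZ&-\sin tZ\\\sin tZ&\cos tZ\end{bmatrix}\in\K,\qquad C(t)=C+tD.
\end{equation}
Multiplying out the blocks shows that
\[
G(U(t))=G-t(A^HZ+ZA)-t^2\bigl(ZFZ+\tfrac12(Z^2G+GZ^2)\bigr)+O(t^3).
\]
With $E=A^HZ+ZA+DC^H+CD^H$, the coefficients of $t$ and $t^2$ in $f_\mu(U(t),C(t))$ are therefore
\begin{gather}
-2\tr(NE)+4\mu\re\tr(D^HC),\label{eq:first}\\
\|E\|_F^2-2\tr\bigl(N(ZFZ+DD^H)\bigr)-\tr\bigl((NG+GN)Z^2\bigr)+2\mu\|D\|_F^2.\label{eq:second}
\end{gather}
The first is zero and the second is nonnegative for all $Z$ and $D$. From \eqref{eq:first} we get
\[
AN+NA^H=0,\qquad(\mu I-N)C=0.
\]

Next we show $\mu I-N\succeq0$ by an argument familiar from factorized semidefinite programming \cite{BurM03,JouBAS10}. If $C$ is nonsingular, then $\mu I-N=0$. Otherwise take a unit vector $v$ with $Cv=0$, and put $Z=0$ and $D=xv^H$ with arbitrary $x$. Then $E=0$, and \eqref{eq:second} equals $2x^H(\mu I-N)x$.

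Hence $G-\mu I=CC^H-(\mu I-N)$ is a difference of positive semidefinite matrices whose product is zero. It follows that $CC^H=(G-\mu I)_+$. We record these conditions.

\begin{Lemma}\label{lem:opt}
Let $H\in\Ham$, $\mu\ge0$, and let $(U,C)$ be a second order critical point of $f_\mu$. Then $N=G-CC^H$ arises from $G$ by replacing each eigenvalue $g$ by $\min\{g,\mu\}$. In particular, $NG=GN\succeq N^2$. Furthermore, $AN+NA^H=0$, and for all $Z=Z^H$ and all $D$,
\begin{multline}\label{eq:opt}
\tr\bigl(N(ZFZ+DD^H)\bigr)+\tr(NGZ^2)\\
\le\tfrac12\|A^HZ+ZA+DC^H+CD^H\|_F^2+\mu\|D\|_F^2.
\end{multline}
\end{Lemma}

\subsection{The negative part of the residual}
Let $H$ have a Hamiltonian Schur form, and let $(U,C)$ be a second order critical point of $f_0$. By Lemma~\ref{lem:opt}, we have $CC^H=G_+$ and $N=-G_-$. We assume $G_-\ne0$ and derive a contradiction.

Since $AG_-=-G_-A^H$, the range of $G_-$ is invariant under $A$. So it contains a unit vector $w=G_-y$ with $Aw=\lambda w$. Put $\gamma=y^HG_-y>0$. From
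\[
0=y^H(AG_-+G_-A^H)y=2\gamma\re\lambda
\]
we see that $\lambda=\imath\omega_0$ with $\omega_0\in\R$. Note also that $w^HC=0$.

Choose $\omega\in\R$ such that $\imath\omega$ is an eigenvalue of neither $A$ nor $H$, and put $B=A-\imath\omega I$. For $\xi\in\C^n$ and $\alpha\in\C$ define
\[
c=C^H\xi,\qquad p=B^{-H}(Cc+\alpha w).
\]
The vectors $\left[\begin{smallmatrix}\xi\\p\end{smallmatrix}\right]$ obtained in this way form a subspace of dimension $n+1$. By (I), the quadratic form of $M(\omega)$ is positive at one of them. As positivity is an open condition, we may take $\alpha\ne0$. By \eqref{eq:M},
\begin{align*}
0&<\xi^HG\xi-2\re(\xi^HB^Hp)-p^HFp\\
&=-\|c\|^2-p^HFp-\xi^HG_-\xi-2\re(\alpha\,\xi^HG_-y)\\
&\le-\|c\|^2-p^HFp+\gamma|\alpha|^2.
\end{align*}
Moreover, $\alpha=w^HB^Hp$ and $Bw=\imath(\omega_0-\omega)w$, so that
\begin{equation}\label{eq:alpha}
0<|\alpha|=|\omega-\omega_0|\,|w^Hp|\le|\omega-\omega_0|\,\|y\|\,\|G_-p\|.
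\end{equation}

Now take $Z=pp^H$ and $D=-pc^H$. Since $A^HZ+ZA=B^HZ+ZB$, we have
\begin{gather*}
A^HZ+ZA+DC^H+CD^H=\alpha wp^H+\bar\alpha pw^H,\\
ZFZ+DD^H=(p^HFp+\|c\|^2)\,pp^H.
\end{gather*}
Inserting this and $p^HFp+\|c\|^2<\gamma|\alpha|^2$ into \eqref{eq:opt} yields
\[
-\gamma|\alpha|^2\,p^HG_-p+\|G_-p\|^2\|p\|^2\le2|\alpha|^2\|p\|^2.
\]
Thus $\|G_-p\|^2\le(2+\gamma\|G_-\|_2)|\alpha|^2$. Together with \eqref{eq:alpha} this gives
\[
1\le|\omega-\omega_0|^2\,\|y\|^2\,(2+\gamma\|G_-\|_2).
\]
But $\omega$ can be chosen arbitrarily close to $\omega_0$. This contradiction proves the following.

\begin{Lemma}\label{lem:neg}
If $H\in\Ham$ has a Hamiltonian Schur form, then $G=CC^H$ at every second order critical point of $f_0$.
\end{Lemma}

\subsection{The positive part of the residual}
Now let $H\in\Ham$ be arbitrary, let $\mu>0$, and let $(U,C)$ be a second order critical point of $f_\mu$. We will bound $G_+$ by the measure of the closed set
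\begin{equation}\label{eq:bad}
\mathcal B=\{\omega\in\R\ :\ M(\omega)+\diag(G_-,0)\text{ has fewer than $n$ negative eigenvalues}\}.
\end{equation}
Let $Gx=gx$ with $g>0$ and $\|x\|=1$, and put $m=\min\{g,\mu\}$. Then
\[
Nx=mx,\qquad CC^Hx=(g-m)x,\qquad\mu(g-m)=m(g-m).
\]
With $T=-\imath A$, the equation $AN+NA^H=0$ reads $TN=NT^H$. For $z\in\C$ outside the spectra of $T$ and $T^H$ define
\[
p(z)=(T^H-zI)^{-1}x,\qquad\nu(z)=x^Hp(z).
\]
We have $Np(z)=m(T-zI)^{-1}x$. Multiplication by $x^H$ gives $\nu(z)=x^H(T-zI)^{-1}x$, so the rational function $\nu$ satisfies $\nu(\bar z)=\overline{\nu(z)}$. Multiplication by $p(z)^H$ and the resolvent identity give
\begin{equation}\label{eq:pNp}
p(z)^HNp(z)=\begin{cases}m\,\im\nu(z)/\im z,&z\notin\R,\\ m\,\nu'(z),&z\in\R.\end{cases}
\end{equation}
Since $NG\succeq mg\,xx^H$, we also have
\begin{equation}\label{eq:pNGp}
p(z)^HNG\,p(z)\ge mg\,|\nu(z)|^2.
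\end{equation}

The matrices $Z$ used below satisfy
\begin{equation}\label{eq:u}
T^HZ-ZT=xu^H-ux^H
\end{equation}
for some vector $u$. For such a $Z$ we choose $D=-(\imath/g)\,ux^HC$. Then
\[
A^HZ+ZA+DC^H+CD^H=-\imath\,\frac mg\,(xu^H-ux^H),\qquad DD^H=\frac{g-m}{g^2}\,uu^H.
\]
The right-hand side of \eqref{eq:opt} is thus at most $(2m^2+m(g-m))\|u\|^2/g^2$. As $m\le g$, we obtain
\begin{equation}\label{eq:test}
\tr(NZFZ)+\frac{g-m}{g^2}\,u^HNu+\tr(NGZ^2)\le\frac{2m}{g}\,\|u\|^2.
\end{equation}

Consider the equation $\nu(z)=s$ for real $s$ with $|s|>2/g$. After discarding finitely many values of $s$, its roots are simple and lie outside the spectra of $T$ and $T^H$. We establish two properties of these roots.

\smallskip
\emph{All roots are real.} Suppose that $z$ is a nonreal root, and put $p=p(z)$ and $q=p(\bar z)$. By \eqref{eq:pNp}, $p^HNp=q^HNq=0$. For $\beta\in\{1,\imath\}$, the matrix $Z=\beta pq^H+\bar\beta qp^H$ satisfies \eqref{eq:u} with $u=\beta p+\bar\beta q$. Average \eqref{eq:test} over the two values of $\beta$. All terms containing $\beta^2$ or $\bar\beta^2$ cancel. The first two summands become
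\[
(p^HNp)(q^HFq)+(q^HNq)(p^HFp)\quad\text{and}\quad\frac{g-m}{g^2}\,(p^HNp+q^HNq),
\]
and both are zero. What remains is
\[
\|q\|^2\,p^HNGp+\|p\|^2\,q^HNGq\le\frac{2m}g\,(\|p\|^2+\|q\|^2).
\]
By \eqref{eq:pNGp} this forces $g^2s^2\le2$, contrary to the choice of $s$.

\smallskip
\emph{Every root $\omega$ with $\nu'(\omega)>0$ lies in $\mathcal B$.} Suppose that $\omega\notin\mathcal B$, and put $p=p(\omega)$. Then $(A-\imath\omega I)^Hp=-\imath x$. At a vector $\left[\begin{smallmatrix}\xi\\\beta p\end{smallmatrix}\right]$ with $\xi\in\C^n$ and $\beta\in\C$, the quadratic form of $M(\omega)+\diag(G_-,0)$ is at least
\[
g|x^H\xi|^2-2|\beta|\,|x^H\xi|-|\beta|^2p^HFp\ \ge\ -|\beta|^2\Bigl(\frac1g+p^HFp\Bigr).
\]
These vectors fill a subspace of dimension $n+1$, so the form is negative at one of them. Hence $p^HFp>-1/g$.

The matrix $Z=pp^H$ satisfies \eqref{eq:u} with $u=p$, and $p^HNp>0$ by \eqref{eq:pNp}. With $Y=p^HNGp$, inequality \eqref{eq:test} therefore gives
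\begin{equation}\label{eq:Y}
Y\|p\|^2\le\frac{2m}g\,\|p\|^2+\frac m{g^2}\,p^HNp.
\end{equation}
Because $NG\succeq N^2$, we have $p^HNp\le\sqrt Y\,\|p\|$. From \eqref{eq:pNGp} and $\|p\|\ge|s|$ we get $\sqrt Y\,\|p\|\ge\sqrt{mg}\,s^2>4m/g^2$. So the last term of \eqref{eq:Y} is at most $\frac14Y\|p\|^2$, and $Y\le8m/(3g)$. This contradicts $Y\ge mgs^2>4m/g$.

\smallskip
It remains to measure the set that these roots sweep out as $s$ varies. We use the computation behind Boole's identity \cite{Boo57}. At infinity, $\nu(z)=-1/z+O(z^{-2})$, and so
\[
\frac1{\nu(z)-s}=-\frac1s+\frac1{s^2z}+O(z^{-2}).
\]
By the residue theorem, the sum of $1/\nu'$ over all roots is $1/s^2$. The roots are real, and those outside $\mathcal B$ contribute negative terms. With $\mathcal B'=\{\omega\in\mathcal B:\nu'(\omega)>0\}$, the poles of $\nu$ being omitted, the substitution $s=\nu(\omega)$ on each interval where $\nu$ increases gives
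\[
|\mathcal B|\ge|\mathcal B'|=\int_\R\ \sum_{\omega\in\mathcal B',\ \nu(\omega)=s}\frac{1}{\nu'(\omega)}\,ds\ \ge\ \int_{|s|>2/g}\frac{ds}{s^2}=g.
\]
As $g$ was an arbitrary positive eigenvalue of $G$, we have arrived at the following bound.

\begin{Lemma}\label{lem:pos}
Let $H\in\Ham$ and $\mu>0$. At every second order critical point of $f_\mu$ we have $\|G_+\|_2\le|\mathcal B|$, with $\mathcal B$ as in \eqref{eq:bad}.
\end{Lemma}

\subsection{Critical points for matrices with a Hamiltonian Schur form}
Let $H$ have a Hamiltonian Schur form and let $\mu>0$. Consider a second order critical point of $f_\mu$ with $\|G_-\|_2\le\eta$. If $\sigma_{\min}(H-\imath\omega I)>\eta$, then by (I) the matrix $M(\omega)$ has $n$ eigenvalues below $-\eta$, and so $\omega\notin\mathcal B$. Lemma~\ref{lem:pos} now yields $\|G_+\|_2\le\ell(\eta)$.

Suppose further that $\eta<\delta$. Then $G_+=0$, and $C=0$ by Lemma~\ref{lem:opt}. In particular, $U$ is a second order critical point of $\|G(U)\|_F^2$. Form the function \eqref{eq:f} with $-H$ in place of $H$ and with a parameter $\mu'>\|H\|_2$. It equals
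\[
\|G\|_F^2+2\tr\bigl((\mu'I+G)CC^H\bigr)+\|CC^H\|_F^2,
\]
so $(U,0)$ is a second order critical point of this function too. The residual is now $-G\succeq0$, and $-H$ has a Hamiltonian Schur form. By (I), the corresponding set $\mathcal B$ is finite. Lemma~\ref{lem:pos} gives $-G=0$.

Finally, the assumption $\|G_-\|_2\le\eta$ holds automatically for fixed $\eta>0$ and small $\mu$. Otherwise there would be second order critical points $(U_k,C_k)$ of $f_{\mu_k}$ with $\mu_k\to0$ and $\|G(U_k)_-\|_2>\eta$. They are bounded, since $\|C_k\|_2^2\le\|H\|_2$ by Lemma~\ref{lem:opt}. An accumulation point would be a second order critical point of $f_0$ with $G_-\ne0$, contrary to Lemma~\ref{lem:neg}. The next theorem collects the results of this section.

\begin{Theorem}[Second order critical points]\label{thm:landscape}
Let $H\in\Ham$ have a Hamiltonian Schur form, and let $\eta>0$.
\begin{enumerate}
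\item[(a)] The function $f_0$ vanishes at all its second order critical points.
\item[(b)] If $\mu>0$ and $(U,C)$ is a second order critical point of $f_\mu$ with $\|G_-\|_2\le\eta$, then $\|G\|_2\le\max\{\eta,\ell(\eta)\}$. If moreover $\eta<\delta$, then $G=0$ and $C=0$.
\item[(c)] There is $\mu_0=\mu_0(H,\eta)>0$ such that, for $0<\mu\le\mu_0$, every second order critical point of $f_\mu$ satisfies $\|G_-\|_2\le\eta$.
\end{enumerate}
\end{Theorem}

\section{Hamiltonian matrices whose residual has nonzero local minima}\label{sec:trap}
One may ask whether the auxiliary matrix $C$ is needed. By \eqref{eq:first} and \eqref{eq:second}, the identity is a critical point of $\|G(U)\|_F^2$ if $AG+GA^H=0$. Its second order coefficient along \eqref{eq:curve} is then
\begin{equation}\label{eq:hess}
\|A^HZ+ZA\|_F^2-2\tr(GZFZ)-2\|GZ\|_F^2.
\end{equation}
We construct a matrix with $G\ne0$ for which this form is positive definite. It is made of four parts. Each part violates the inertia count in (I), but the violations cancel in a cyclic pattern.

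\subsection{Construction of the matrix}
Let $\omega_j=j$ and $\sigma_j=(-1)^j$ for $j=1,\dots,4$, and read all indices modulo $4$. For $0<h<1/2$ and $d_j=(\omega-\omega_j)^2$ define
\[
\psi_j(\omega)=\frac{d_j-h^2}{d_j}\cdot\frac{d_{j-1}-h^2}{d_{j-1}+h^2}\cdot\frac{d_{j+1}+3h^2}{d_{j+1}+h^2}-1.
\]
As $h\to0$, the values of $\psi_j$ at $\omega_{j-1}$, $\omega_{j+1}$ and $\omega_{j+2}$ tend to $-2$, $2$ and $0$. We may therefore fix $h$ such that
\begin{equation}\label{eq:pair}
|\psi_j(\omega_k)+\psi_k(\omega_j)|<1\qquad\text{for all }j\ne k.
\end{equation}
Put
\[
T_j=\begin{bmatrix}\omega_j&1&0\\0&\omega_{j-1}+\imath h&1\\0&0&\omega_{j+1}+\imath h\end{bmatrix},\qquad
p_j(\omega)=(T_j^H-\omega I)^{-1}e_1,
\]
and $\chi_j(\omega)=\det(T_j^H-\omega I)$. The entries of $\chi_jp_j$ are polynomials of exact degrees $2$, $1$ and $0$. For real $\omega$, the common denominator in $\psi_j$ is $|\chi_j|^2$, and $\psi_j=O(\omega^{-2})$ at infinity. So $|\chi_j|^2\psi_j$ is a real polynomial of degree at most $4$. Hence there is a Hermitian matrix $K_j$ with
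\[
p_j(\omega)^HK_jp_j(\omega)=\psi_j(\omega),\qquad\omega\in\R\setminus\{\omega_j\}.
\]
Let $H_0$ be the $24\times24$ Hamiltonian matrix with the blocks
\[
A=\imath T,\qquad T=\bigoplus_{j=1}^4T_j,\qquad F=\bigoplus_{j=1}^4\sigma_jK_j,\qquad G=\bigoplus_{j=1}^4\sigma_je_1e_1^H.
\]
Since $T_je_1=\omega_je_1$, we have $AG+GA^H=0$.

We claim that $H_0$ is a limit of Hamiltonian matrices without purely imaginary eigenvalues. After a permutation, its matrix \eqref{eq:M} is a direct sum of four $6\times6$ matrices $M_j(\omega)$. For $\omega\ne\omega_j$, removing the rank one term $\sigma_je_1e_1^H$ from $M_j(\omega)$ leaves a matrix with three eigenvalues of each sign and determinant $-|\chi_j|^2$. The $(1,1)$ entry of its inverse is $\sigma_j\psi_j(\omega)$. Consequently,
\[
\det M_j(\omega)=-|\chi_j(\omega)|^2\,(1+\psi_j(\omega)).
\]
The real zeros of this polynomial are simple. They are the endpoints of $\mathcal I_j$ and $\mathcal I_{j-1}$, where $\mathcal I_j=(\omega_j-h,\omega_j+h)$. The number of positive minus the number of negative eigenvalues of $M_j(\omega)$ is $2\sigma_j$ on these two intervals, and it is zero outside their closures. As $\sigma_j+\sigma_{j+1}=0$, the matrix $M(\omega)$ has twelve eigenvalues of each sign whenever it is nonsingular.

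Each of the eight purely imaginary eigenvalues $\imath\omega_*$ of $H_0$ is thus double and semisimple. The kernel and the range of $H_0-\imath\omega_*I$ are complementary and $J$-orthogonal. So the Hermitian form $M'(\omega)=-\imath J$ is nondegenerate on the kernel. It is indefinite there, because the inertia of $M(\omega)$ is the same on both sides of $\omega_*$. The kernel therefore has a basis $u,v$ with $u^HJu=v^HJv=0$. The matrix that sends $u$ to $u$, $v$ to $-v$, and the range to zero is Hamiltonian. Let $\Delta$ be the sum of these eight matrices. For real $t\ne0$, passing to $H_0+t\Delta$ replaces each $\imath\omega_*$ by $\imath\omega_*\pm t$ and keeps the other eigenvalues. This proves the claim.

\subsection{Positivity of the Hessian}
Let $w_j\in\C^{12}$ be the first unit vector of the $j$th block, and let $P=\sum_jw_jw_j^H$. For Hermitian $Z$ put $E=A^HZ+ZA$ and
\[
q_0(Z)=\|PEP\|_F^2-2\tr(GZFZ).
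\]
We first show that $q_0$ is positive definite on the subspace where $E=PEP$.

For such a $Z$ write $E=\sum_{k,j}e_{kj}w_kw_j^H$. We have $Ew_j=-\imath(T^H-\omega_jI)Zw_j$, which implies $e_{jj}=0$. Hence the $k$th block of $Zw_j$ is $\imath e_{kj}p_k(\omega_j)$ for $k\ne j$. Its $j$th block is a multiple $\zeta_jy_j$ of the vector
\[
y_j=\lim_{\omega\to\omega_j}(\omega_j-\omega)p_j(\omega),
\]
which spans the kernel of $T_j^H-\omega_jI$. Here $y_j^HK_jy_j=\lim_{\omega\to\omega_j}d_j\psi_j(\omega)<0$. Using $\tr(GZFZ)=\sum_j\sigma_j(Zw_j)^HF(Zw_j)$, we find
\[
q_0(Z)=-2\sum_j|\zeta_j|^2y_j^HK_jy_j+2\sum_{j<k}|e_{jk}|^2\Bigl(1-\sigma_j\sigma_k\bigl(\psi_j(\omega_k)+\psi_k(\omega_j)\bigr)\Bigr).
\]
By \eqref{eq:pair}, this is positive unless $E=0$ and all $Zw_j=0$. In that case $T^HZ=ZT$. No nonreal eigenvalue of $T$ is an eigenvalue of $T^H$, so $Z$ vanishes on the corresponding generalized eigenspaces as well. Thus $Z=0$.

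By compactness of the unit sphere, there is now a number $\rho\ge1$ such that $q_0(Z)+\rho^2\|E-PEP\|_F^2$ is positive definite on all Hermitian matrices. For $\beta>0$ let $S=\beta(P+\rho(I-P))$. Consider the Hamiltonian matrix $H_1$ with the blocks
\[
S^{-1}AS,\qquad S^{-1}FS^{-1},\qquad SGS=\beta^2G.
\]
It is symplectically similar to $H_0$. So it is also a limit of Hamiltonian matrices without purely imaginary eigenvalues, and $\|H_1\|_2\ge4$. The identity is still a critical point. The form \eqref{eq:hess} for $H_1$, evaluated at $SZS$, is at least
\[
\beta^4\Bigl(q_0(Z)+\rho^2\|E-PEP\|_F^2-2\beta^4\rho^2\|Z\|_F^2\Bigr).
\]
It is positive definite for all small $\beta$, and the residual has spectral norm $\beta^2$.

Every $U\in\K$ near the identity is the product of a matrix $\exp\left[\begin{smallmatrix}0&-Z\\Z&0\end{smallmatrix}\right]$ with small Hermitian $Z$ and a matrix $V\oplus V$ with unitary $V$. The second factor does not change $\|G\|_F$. We have therefore found a local minimum, and it is nondegenerate as a function of $Z$. By the implicit function theorem it persists for all Hamiltonian matrices near $H_1$. Those without purely imaginary eigenvalues form a nonempty open set.

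The free factor $V\oplus V$ can be used to remove the strictly lower triangular part $\low(A)$ of $A$. Finally, $f_\mu(U,C)\ge\|G(U)\|_F^2=f_\mu(U,0)$ whenever $\mu\ge\|G(U)\|_2$. Altogether, this proves the following theorem.

\begin{Theorem}[Nonzero local minima]\label{thm:trap}
For every $\kappa>0$ there is a nonempty open set of $24\times24$ Hamiltonian matrices $H$ without purely imaginary eigenvalues for which $\|G(U)\|_F$ has a local minimizer $U_*\in\K$ with
\[
0<\|G(U_*)\|_2<\kappa\|H\|_2.
\]
One can choose $U_*$ to be a local minimizer of $\|G\|_F^2+2\|\low(A)\|_F^2$ as well. For every $\mu\ge\kappa\|H\|_2$, the pair $(U_*,0)$ is a local minimizer of $f_\mu$.
\end{Theorem}

\section{Algorithm for computing the Hamiltonian Schur form}\label{sec:alg}
Let $Z$ run through the $n^2$ Hermitian matrices
\[
e_je_j^H,\qquad e_je_k^H+e_ke_j^H,\qquad\imath(e_je_k^H-e_ke_j^H)\qquad(j<k).
\]
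The elementary moves of the algorithm depend on one real parameter $\theta$. They are
\begin{equation}\label{eq:moves}
U\leftarrow U\begin{bmatrix}\cos\theta Z&-\sin\theta Z\\\sin\theta Z&\cos\theta Z\end{bmatrix},\qquad
U\leftarrow U\begin{bmatrix}e^{\imath\theta Z}&0\\0&e^{\imath\theta Z}\end{bmatrix},
\end{equation}
and the addition of $\theta$ or of $\imath\theta$ to one entry of $C$. The factors in \eqref{eq:moves} are unitary symplectic rotations acting on at most four coordinates.

Fix any $\tau>0$. A \emph{step} for a function $f$ performs one move, with $\theta$ chosen as a global minimizer of
\begin{equation}\label{eq:step}
f(\text{new point})+\tau\theta^2.
\end{equation}
Ties may be broken arbitrarily. Damped Jacobi steps of this kind appear in \cite{LiUC18}. A \emph{sweep} consists of one step for each move, in an arbitrary but fixed order.

A move changes at most two rows and columns of $N=G-CC^H$. Along a move, $f_\mu$ is a trigonometric or an ordinary polynomial in $\theta$ of degree at most four. If $U^HHU$, $C$ and $N$ are stored, its coefficients and the update cost $O(n)$ operations. So a sweep for $f_\mu$ needs $O(n^3)$ operations and $4n^2$ scalar minimizations.

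Given $\eta>0$, a tolerance $\varepsilon>0$ and a starting point $(U,C)$, the algorithm has three phases.
\begin{enumerate}
\item[1.] Perform sweeps for $f_0$ until $f_0\le\eta^2/2$.
\item[2.] Perform sweeps for $f_\mu$ with
\[
\mu=\frac{\eta^2}{4\sqrt n\,(\|H\|_F+\eta)}
\]
until $\|G\|_2<\varepsilon$.
\item[3.] For $k=1,\dots,n-1$, work in the group of matrices $V\oplus V$, where $V$ is unitary and acts on the indices $k,\dots,n$ only. Apply a Haar distributed element of this group. Then perform sweeps for $\sum_{j>k}|a_{jk}|^2$, using the moves that belong to the group, until this sum is at most $\varepsilon^2/n$.
\end{enumerate}

\subsection{Limits of damped sweeps}
All three phases fit into the following setting. Let $\mathcal G$ be the product of a compact matrix group and a finite-dimensional real vector space, and let $X_1,\dots,X_r$ be a basis of its Lie algebra. The $j$th move is $y\mapsto y\exp(\theta X_j)$. We write $\partial_j$ for the derivative along it, and $\nabla f=(\partial_1f,\dots,\partial_rf)$. Let $f\ge0$ be real analytic with compact sublevel sets. Null sets refer to Haar measure.

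We show that the sweeps converge to a second order critical point from almost every start. The two parts of the argument follow \cite{AbsMA05} and \cite{LeePPSJR19}. We give the details because $\tau$ is arbitrary, so that a step need not depend continuously on $y$.

A step from $y$ to $y^+=y\exp(\theta X_j)$ satisfies
\begin{equation}\label{eq:stepfacts}
f(y^+)+\tau\theta^2\le f(y),\qquad\partial_jf(y^+)=-2\tau\theta,\qquad\partial_j^2f(y^+)\ge-2\tau.
\end{equation}
Let $y_k$ be the point after $k$ sweeps, and let $\vartheta_k$ be the norm of the vector of the $r$ parameters used in the next sweep. All moves stay in a compact set, on which the $\partial_jf$ are Lipschitz continuous. Hence there is a constant $c_1$ with
\begin{equation}\label{eq:descent}
f(y_k)-f(y_{k+1})\ge\tau\vartheta_k^2,\qquad\|\nabla f(y_k)\|\le c_1\vartheta_k.
\end{equation}
Let $f_*=\lim f(y_k)$ and $\phi_k=f(y_k)-f_*$. If some $\phi_k$ is zero, the sequence is constant from there on. Otherwise we apply the {\L}ojasiewicz gradient inequality on a finite cover of the compact set $\{f=f_*\}$. It gives $\alpha\in(0,1)$ and $c_2$ with $\phi_k^\alpha\le c_2\|\nabla f(y_k)\|$ for large $k$. By concavity,
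\[
\phi_k^{1-\alpha}-\phi_{k+1}^{1-\alpha}\ge(1-\alpha)\,\phi_k^{-\alpha}\,\tau\vartheta_k^2\ge\frac{(1-\alpha)\tau}{c_1c_2}\,\vartheta_k.
\]
So $\sum_k\vartheta_k<\infty$, and the iterates converge to a critical point $y_*$. In the coordinates $v\mapsto y_*\exp(\sum_jv_jX_j)$, its Hessian $Q$ satisfies $Q_{jj}\ge-2\tau$ by \eqref{eq:stepfacts}.

Call a critical point \emph{bad} if all $Q_{jj}\ge-2\tau$ and $Q$ has a negative eigenvalue. To exclude bad limits we run the iteration backwards. By \eqref{eq:stepfacts}, we have $y=\Psi_j(y^+)$ with the smooth map
\[
\Psi_j(y)=y\exp\Bigl(\frac{\partial_jf(y)}{2\tau}X_j\Bigr).
\]
Thus $y_k=\Psi(y_{k+1})$ for $\Psi=\Psi_1\circ\dots\circ\Psi_r$, however the ties are broken. Smooth maps of $\mathcal G$ into itself preserve null sets. So the starting points from which some $y_k$ lies in a given null set $\mathcal E$ belong to the null set $\bigcup_{k\ge0}\Psi^k(\mathcal E)$.

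At a bad point, the derivative of $\Psi_j$ is $L_j=I+e_je_j^TQ/(2\tau)$. For $q(v)=v^TQv$ we get
\[
q(L_jv)=q(v)+\Bigl(\frac1\tau+\frac{Q_{jj}}{4\tau^2}\Bigr)(Qv)_j^2\ge q(v)+\frac{(Qv)_j^2}{2\tau}.
\]
Let $L=L_1\cdots L_r$. The quadratic form $q(Lv)-q(v)$ is positive semidefinite, and it vanishes only if $Qv=0$. So there is $c_3>0$ with $q(Lv)\ge q(v)+c_3|q(v)|$ for all $v$.

It follows that $L$ has an eigenvalue of modulus less than one. If not, $L$ is invertible and $\|L^{-k}\|$ grows at most polynomially. But for $q(v)<0$ the last inequality gives $q(L^{-k}v)\le(1+c_3)^kq(v)$, which is a contradiction.

Split $\R^r=E_1\oplus E_2$ into $L$-invariant subspaces, where $E_1\ne\{0\}$ belongs to the eigenvalues of modulus less than one. Choose numbers $a<b<1$ and norms such that $\|Lu\|\le a\|u\|$ on $E_1$ and $\|Lv\|\ge b\|v\|$ on $E_2$. Use the maximum of the two norms on $\R^r$. On a small open ball about the bad point, $\Psi-L$ has a Lipschitz constant $\gamma$ with $a+\gamma<b-\gamma$.

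Take two sequences of iterates that stay in this ball, and let $(u_k,v_k)\in E_1\oplus E_2$ be their difference. If $\|v_{k+1}\|\ge\|u_{k+1}\|$, then
\[
\|v_k\|\ge(b-\gamma)\|v_{k+1}\|\ge(a+\gamma)\|v_{k+1}\|\ge\|u_k\|.
\]
So $\|u_0\|>\|v_0\|$ would imply $\|u_k\|>\|v_k\|$ for all $k$. Then $\|u_k\|\le(a+\gamma)\|u_{k+1}\|$ for all $k$, which is impossible in a bounded ball. Hence $\|u_0\|\le\|v_0\|$. The initial points of all such sequences therefore lie on a Lipschitz graph over a subset of $E_2$, and this graph is a null set.

Countably many of these balls cover the bad points. A sequence converging to a bad point eventually stays in one of them, and so it meets one of countably many null sets. We have shown the following.

\begin{Lemma}\label{lem:sweeps}
In the above setting, for every $\tau>0$ and almost every starting point, the sweeps converge to a second order critical point of $f$. For every null set $\mathcal E$, the starting points for which some $y_k$ lies in $\mathcal E$ form a null set.
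\end{Lemma}

\subsection{Convergence of the three phases}
Let $H$ have a Hamiltonian Schur form. Since $G(U)$ is bounded, all functions $f_\mu$ have compact sublevel sets, and Lemma~\ref{lem:sweeps} applies on $\K\times\C^{n\times n}$.

By Theorem~\ref{thm:landscape}(a), Phase~1 ends after finitely many sweeps for almost every start. At that moment
\[
\|C\|_F^2\le\sqrt n\,\|CC^H\|_F\le\sqrt n\,(\|H\|_F+\eta),
\]
so that $f_\mu\le\eta^2$. This bound is kept during Phase~2, and it implies $\|G_-\|_2\le\|G-CC^H\|_F\le\eta$. By the second statement of Lemma~\ref{lem:sweeps}, for almost every start Phase~1 does not end in the exceptional set of Phase~2. If Phase~2 is continued indefinitely, it therefore converges to a point to which Theorem~\ref{thm:landscape}(b) applies.

Suppose that $\eta<\delta$ and that the eigenvalues of $H$ are simple. In the limit we have $G=0$ and $C=0$, and the blocks $A$ and $-A^H$ have no common eigenvalue. So the map $N\mapsto AN+NA^H$ has a uniformly bounded inverse near the limit. By \eqref{eq:first}, the gradient of $f_\mu$ has the components $-2(AN+NA^H)$ and $4(\mu I-N)C$. It follows that $f_\mu\le c_4\|\nabla f_\mu\|^2$ near the limit, for some constant $c_4$. By \eqref{eq:descent}, every late sweep reduces $f_\mu$ by a fixed factor. Hence $\|G\|_F\le\|N\|_F+\|C\|_F^2$ tends to zero geometrically.

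Phase~3 rests on the fact that the residual of an eigenvector has no nonzero second order critical points. This is known, see \cite{She26} and the related result in \cite{BurLO03}. Here is a short proof. At a second order critical point, write the trailing block of $A$ on which the group acts as $\widehat A=\left[\begin{smallmatrix}a&b^H\\c&B\end{smallmatrix}\right]$. The function being minimized is $\min_\lambda\|(\widehat A-\lambda I)v\|^2$, where $v$ is the first column of the unitary transformation. For a unit vector $z$ take $v=(1+t^2)^{-1/2}\left[\begin{smallmatrix}1\\tz\end{smallmatrix}\right]$ and $\lambda=a+tb^Hz$. This gives the upper bound
\[
\frac{\|c+t(B-aI)z-t^2(b^Hz)z\|^2}{1+t^2},
\]
with equality at $t=0$. Its derivative at $0$ must vanish for all $z$, so $c^H(B-aI)=0$. If $c\ne0$, choose $z$ in the kernel of $B-aI$. After replacing $z$ by $\imath z$ if necessary, $\re\bigl((b^Hz)(c^Hz)\bigr)\ge0$. The bound is then at most $\|c\|^2(1-t^2)+O(t^4)$, which contradicts the second order condition. Hence $c=0$.

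By Lemma~\ref{lem:sweeps}, each stage of Phase~3 ends almost surely. It changes neither $\|G\|_2$ nor the column sums reduced in earlier stages. At the end we have $\|G\|_2<\varepsilon$ and $\|\low(A)\|_F\le\varepsilon$. This completes the proof of our main result.

\begin{Theorem}[Global convergence]\label{thm:main}
Let $H\in\Ham$ have a Hamiltonian Schur form, let $\tau>0$ and $\eta>0$, and assume exact arithmetic. For almost every starting point $(U,C)\in\K\times\C^{n\times n}$ the following statements hold.
\begin{enumerate}
\item[(a)] Phase~1 terminates. Phase~2, run without its stopping test, converges, and its limit satisfies $\|G\|_2\le\max\{\eta,\ell(\eta)\}$.
\item[(b)] If $\eta<\delta$, then $G\to0$. If, in addition, the eigenvalues of $H$ are simple, then $\|G\|_F=O(\varrho^k)$ after $k$ sweeps, for some $\varrho<1$.
\end{enumerate}
Now let $\varepsilon>0$, and suppose that $\eta<\delta$ or $\max\{\eta,\ell(\eta)\}<\varepsilon$. If the starting point is drawn from a distribution with a density, then the whole algorithm terminates with probability one. It returns $U\in\K$ such that $U^HHU$ is within $2\varepsilon$, in the spectral norm, of a matrix in Hamiltonian Schur form.
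\end{Theorem}

By \eqref{eq:ell}, an admissible $\eta$ can be computed from $n$, $\|H\|_2$ and $\varepsilon$ alone. The assumption on $H$ cannot be weakened. If $\|G(U)\|_2$ can be made arbitrarily small, then $G(U)=0$ for some $U$ by compactness of $\K$, and $H$ has a Hamiltonian Schur form.

\subsection{Skew-Hamiltonian and per(skew)-Hermitian matrices}
The other three structures of \cite{BegFS21} reduce to the Hamiltonian one. Let $R_k$ be the $k\times k$ matrix with ones on the antidiagonal and zeros elsewhere. A matrix $K$ is perskew-Hermitian if $R_{2n}K$ is skew-Hermitian, and $W$ is perplectic if $W^HR_{2n}W=R_{2n}$. The skew-Hamiltonian and the per-Hermitian matrices are $\imath$ times the Hamiltonian and the perskew-Hermitian ones, respectively.

The unitary matrix $\Pi=\diag(I_n,\imath R_n)$ satisfies $\Pi^HR_{2n}\Pi=\imath J$. So $X\mapsto\Pi X\Pi^H$ maps $\Ham$ onto the perskew-Hermitian matrices and $\K$ onto the unitary perplectic group. It takes matrices in Hamiltonian Schur form to upper triangular ones. Theorems~\ref{thm:landscape}, \ref{thm:trap} and~\ref{thm:main} thus carry over to all four structures. For skew-Hamiltonian and per-Hermitian matrices, the real axis takes the place of the imaginary axis.

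\section{Concluding Remarks}
A structure-preserving Jacobi-type algorithm has been shown to reach the Hamiltonian Schur form almost surely, to any tolerance, whenever that form exists. For a normal matrix the form is diagonal, and it is approached without splitting the matrix into its Hermitian and skew-Hermitian parts. Matrices that have no Hamiltonian Schur form, such as $J$ itself, are not covered.

The results concern exact arithmetic and complex rotations, also for real $H$. We have not bounded the number of sweeps, and we make no claim about speed compared with methods such as \cite{ChuLM07}. The algorithms of \cite{Bye90,BunF97} choose their rotations by annihilating pivot entries. Theorems~\ref{thm:trap} and~\ref{thm:main} do not decide whether those algorithms converge.

\end{document}
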